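\documentclass[11pt,leqno]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{mydef}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}

\title{A Topological Classification of the Continuous Limit of the\\ Ensemble Kalman Inversion near a Regular Minimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The deterministic continuous--time Ensemble Kalman Inversion (EKI) has a continuum of non--hyperbolic equilibria and is therefore regarded as structurally unstable. These equilibria persist, however, under every change of the forward model. We ask which changes of the model actually alter the phase portrait. We answer this question locally, near a nondegenerate minimizer at which the smooth forward model has injective derivative. There the EKI is topologically conjugate to a Gauss--Newton ensemble flow with closed moment equations. For scalar controls all these phase portraits are equivalent. In dimension at least two and with at least three ensemble members, two flows are conjugate exactly when their misfit gradients and Gauss--Newton matrices agree up to an affine map and a common constant factor. If time need not be preserved, an analogous criterion holds with projective maps. Consequently there are infinitely many moduli, and the phase portrait of a square problem determines its residual map up to an affine change of the control, an orthogonal map and a scaling.
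\end{abstract}

\paragraph{Mathematics Subject Classification (2020)} 37C15 (Topological equivalence, conjugacy, moduli), 37C20 (Structural stability), 37N40 (Dynamical systems in optimization), 65N21 (Inverse problems)

\paragraph{Keywords} Dynamical systems, inverse problems, ensemble Kalman inversion, structural stability, topological rigidity, moment equations

\section{Introduction} \label{sec:introduction}

This paper is about the qualitative dynamics of the Ensemble Kalman Inversion (EKI), the derivative--free method for inverse problems proposed in~\cite{ILS}. Let $\G:\R^d\to\R^K$ be a smooth, i.e.~$C^\infty$, forward model. A control $u$ is sought from data $y=\G(u)+\eta$, where the noise $\eta$ has positive definite covariance $\Gamma^{-1}$. The residual, the misfit and the Gauss--Newton matrix of the problem are
\[
r(u)=\Gamma^{\frac12}(\G(u)-y),\qquad \Phi(u)=\tfrac12|r(u)|^2,\qquad A(u)=Dr(u)^TDr(u).
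\]
In the deterministic continuous--time limit~\cite{SS}, an ensemble $U=(u^1,\dots,u^J)$ with $J\geq2$ members evolves by
\begin{equation} \label{eq:EKI}
\ddt u^j=\frac1J\sum_{k=1}^J(u^k-m)\big(\G(u^k)-\overline{\G}\big)^T\,\Gamma\,\big(y-\G(u^j)\big),\qquad j=1,\dots,J,
\end{equation}
where $m$ and $\overline\G$ are the averages of the $u^k$ and of the $\G(u^k)$.

For linear models the method is well understood, see~\cite{SS,HV,BW} and, for the discrete iteration,~\cite{QB}. For nonlinear models, its relation to Gauss--Newton methods is developed in~\cite{CT,CCS}. Weissmann~\cite{W} estimates the distance of~\eqref{eq:EKI} from a preconditioned gradient flow. For the Tikhonov--regularized method of~\cite{CST} he also bounds the collapse of the ensemble from both sides and proves convergence under strong convexity. These nonlinear results describe single trajectories and do not compare the phase portraits of different problems.

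The phase portrait is the subject of the work of Armbruster, Herty and Visconti~\cite{AHV}, which builds on~\cite{HV}. They observe that all collapsed ensembles give non--hyperbolic equilibria of the linear moment equations, and they conclude that the dynamics is structurally unstable and sensitive to perturbations of the model. Their remedy is a full--rank inflation of the covariance, which makes the desired equilibrium hyperbolic. A recent second--order modification is studied in~\cite{HPV}.

This diagnosis leaves a question open. Lack of hyperbolicity means that the phase portrait can be changed by a small perturbation of the \emph{vector field}. A perturbation of the \emph{inverse problem} is much more special, since it preserves all collapsed equilibria and the subspace property. Can such a perturbation change the phase portrait at all? More generally, when do two inverse problems have the same phase portrait?

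We answer both questions near a \emph{regular} minimizer $u^*$, one at which $\nabla^2\Phi$ and $A$ are positive definite. The residual at $u^*$ need not vanish. First we prove a substitute for the Hartman--Grobman theorem: the EKI is locally conjugate to a flow which depends only on $\nabla\Phi$ and $A$ (Theorem~\ref{th:normal}). Then we classify these flows. If $d=1$ they are all equivalent, so the EKI is structurally stable within its own class (Proposition~\ref{th:1d}). If $d\geq2$ they are rigid (Theorem~\ref{th:main}). Every equivalence, although only assumed continuous, acts on the collapsed ensembles as a projective map and preserves the level sets of the misfit. For $J=2$ this is the only condition. For $J\geq3$ the Gauss--Newton matrix must in addition obey an explicit transformation law, and again there is no further condition. It follows that for $d\geq2$ every regular problem, linear ones included, is structurally unstable under perturbations of the forward model (Corollary~\ref{th:unstable}). To our knowledge, neither the conjugacy nor the rigidity was known for nonlinear EKI.

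Several ideas come from the general theory of dynamical systems. That a topological conjugacy may be forced to preserve differentiable data is known from Palis~\cite{P}, and rigidity phenomena are known for complex polynomial foliations, see e.g.~\cite{IM}. We construct conjugacies by the classical cross--section method~\cite{PdM}, after a correction integrated from $t=\infty$ in the spirit of wave operators~\cite{Ne}. The mechanism behind the rigidity is particular to the EKI: ensembles of vanishing spread travel along curves in the set of equilibria, and these curves encode the inverse problem.

Section~\ref{sec:preliminary} contains the definitions and the basic estimates. The normal form is constructed in Section~\ref{sec:normal} and the classification is proved in Section~\ref{sec:classification}. Section~\ref{sec:examples} gives consequences and examples, and Section~\ref{sec:conclusion} discusses the scope of the results.

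\section{Preliminaries on the Continuous--Time Dynamics} \label{sec:preliminary}

\subsection{Formulation in Terms of Mean and Spread}

We write $|\cdot|$ for the Euclidean and Frobenius norms, $\one=(1,\dots,1)^T\in\R^J$, and $\bar r$ for the average of the $r(u^j)$. Set
\[
X=J^{-\frac12}[u^1-m,\dots,u^J-m],\qquad R=J^{-\frac12}[r(u^1)-\bar r,\dots,r(u^J)-\bar r],\qquad C=XX^T .
\]
We identify $U$ with $(m,X)$, where $X\one=0$, and call the rank of $X$ the rank of $U$. The set $\Delta=\{X=0\}$ of collapsed ensembles is identified with $\R^d$. Equation~\eqref{eq:EKI} reads
\begin{equation} \label{eq:mX}
\dot m=-XR^T\bar r,\qquad \dot X=-XR^TR .
\end{equation}
By Taylor's formula,
\begin{equation} \label{eq:taylor}
R=Dr(m)X+\rho,\qquad R^T\bar r=X^T\nabla\Phi(m)+\chi ,
\end{equation}
where $\rho$ and $\chi$ are smooth functions of $(m,X)$ of order $\Oo(|X|^2)$, and $\rho\one=0$.

\begin{mydef}
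A smooth function $\Phi$ and a smooth field $A$ of symmetric matrices form a regular pair at $u^*$ if $\nabla\Phi(u^*)=0$, $\nabla^2\Phi(u^*)>0$ and $A(u^*)>0$. An inverse problem is regular at $u^*$ if its misfit and Gauss--Newton matrix form such a pair. The collapsed ensemble $U^*=(u^*,0)$ is called the target.
\end{mydef}

The condition $A(u^*)>0$ says that $D\G(u^*)$ is injective. It always holds for the Tikhonov EKI of~\cite{CST}, which is~\eqref{eq:EKI} for the augmented model $u\mapsto(\G(u),u)$.

\begin{mydef}
Consider two local flows with the same $d$ and $J$. An equivalence is a homeomorphism $\Hh$ between open neighborhoods of their targets which maps target to target and maps the orbits in one neighborhood onto the orbits in the other, preserving their orientation. It is a conjugacy if it also preserves time along orbits.
\end{mydef}

\subsection{Gauss--Newton Flows and Their Moment Equations}

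The \emph{Gauss--Newton flow} of a regular pair $(\Phi,A)$ is
\begin{equation} \label{eq:GN}
\dot m=-C\nabla\Phi(m),\qquad \dot X=-CA(m)X .
\end{equation}
It is obtained from the EKI by linearizing the model at the current mean, as in the extended Kalman filter. Its moments solve the closed system
\begin{equation} \label{eq:moments}
\dot m=-C\nabla\Phi(m),\qquad \dot C=-2CA(m)C .
\end{equation}
This system has a scaling symmetry. If $(m(t),C(t))$ is a solution and $\varepsilon>0$, then so is
\begin{equation} \label{eq:scaling}
\big(m(\varepsilon t),\,\varepsilon C(\varepsilon t)\big).
\end{equation}

For both~\eqref{eq:mX} and~\eqref{eq:GN} we have $X(t)=X(0)M(t)$ with $M(t)$ invertible, and $\dot m\in\ran X$. Hence the affine hull $m+\V$ of the ensemble, where $\V=\ran C$, is constant in time. This is the subspace property of~\cite{ILS,SS}. We denote by $Q$ the inverse of $C$ on $\V$ and put $|\xi|_Q^2=\xi^TQ\xi$ for $\xi\in\V$. Then
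\begin{equation} \label{eq:norms}
|\xi|\leq|X|\,|\xi|_Q,\qquad |X\zeta|_Q\leq|\zeta|\quad\text{for }\zeta\in\R^J .
\end{equation}

\begin{mydef}
A continuous local flow near $U^*$ is of type $(\Phi,A)$ if, along every orbit, $m$ and $C$ are continuously differentiable, $m+\V$ is constant, and
\begin{align}
|\dot m+C\nabla\Phi(m)|_Q&\leq c|X|^2, \label{eq:T1}\\
|\xi^T(\dot Q-2A(m))\xi|&\leq c|X|^2\,|\xi|\,|\xi|_Q\qquad\text{for all }\xi\in\V, \label{eq:T2}
\end{align}
with $c$ independent of the orbit. It is of weak type $(\Phi,A)$ if the right--hand side of~\eqref{eq:T2} is replaced by $c|X|^3|\xi|_Q^2$.
\end{mydef}

By~\eqref{eq:norms}, type implies weak type. The Gauss--Newton flow is of type $(\Phi,A)$ with $c=0$. The EKI satisfies~\eqref{eq:T1} by~\eqref{eq:taylor} and~\eqref{eq:norms}. Moreover, $\zeta=X^TQ\xi$ satisfies $X\zeta=\xi$ and $|\zeta|=|\xi|_Q$, and $\dot C=-2XR^TRX^T$ gives
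\begin{equation} \label{eq:QEKI}
\xi^T\dot Q\xi=2|R\zeta|^2=2\xi^TA(m)\xi+4\langle Dr(m)\xi,\rho\zeta\rangle+2|\rho\zeta|^2 .
\end{equation}
So the EKI is of weak type $(\Phi,A)$. The last term of~\eqref{eq:QEKI} may violate~\eqref{eq:T2} for very thin ensembles, and it will be removed in Section~\ref{ssec:removal}.

\subsection{Collapse and Convergence}

All notions above are covariant under affine changes of the control. We may therefore assume $u^*=0$ and $A(0)=I$. Fix a closed ball $B$ centered at $0$ and $\mu\in(0,\frac12]$ such that $\nabla^2\Phi\geq\mu I$ on $B$, and put $\nu=\mu/8$. Define
\[
\Ll(U)=\Phi(m)-\Phi(0)+\kappa|X|^2,\qquad \N_\delta=\{U:\ m\in B,\ \Ll(U)\leq\delta^2\}.
\]
Throughout, $c$ denotes positive constants independent of $\delta$, of the orbit and of time. On $\N_\delta$ we have $|m|+|X|\leq c\delta$. The next two lemmas are local versions of results in~\cite{W}. We prove them because we need bounds which are uniform as the ensemble degenerates.

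\begin{lemma} \label{th:collapse}
Consider a flow of weak type $(\Phi,A)$. If $\kappa$ is large enough and then $\delta$ is small enough, $\N_\delta$ is forward invariant, and in $\N_\delta$ the spread $|X|$ is nonincreasing and $\dot\Ll\leq-|X|^4$. Along a non--collapsed orbit starting in $\N_\delta$,
\begin{equation} \label{eq:Qbound}
(1-c\delta)(Q(0)+2tI)\leq Q(t)\leq(1+c\delta)(Q(0)+2tI),\qquad t\geq0 .
\end{equation}
With $\tau=t+\tau_0$ and $\tau_0=\frac12\lambda_{\min}(Q(0))\geq c^{-1}\delta^{-2}$, we have $Q\geq\tau I$, $c^{-1}\leq\tau|X|^2\leq c$, and
\begin{equation} \label{eq:gap}
z^TA(m)z-\mu|z|^2\leq\big(\tfrac12-2\nu\big)\,\tau^{-1}|z|_Q^2\qquad\text{for all }z\in\V .
\end{equation}
\end{lemma}
\begin{proof}
Apply the weak form of~\eqref{eq:T2} to the columns of $C$. Since $\tr C^2\geq|X|^4/d$, near the target we get
\[
\ddt|X|^2=-\tr(C\dot QC)=-2\tr(CA(m)C)+\Oo(|X|^5)\leq-|X|^4/d .
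\]
With $p=\nabla\Phi^TC\nabla\Phi$, inequality~\eqref{eq:T1} gives $\ddt\Phi(m)\leq-p+c\sqrt p\,|X|^2\leq c|X|^4$. This proves the first claims, and also $\int_0^\infty|X|^3\,\mathrm{d}t\leq2d\,|X(0)|\leq c\delta$. For fixed $\xi\in\V$, the function $f=|\xi|_Q^2$ satisfies $|\dot f-2|\xi|^2|\leq c\delta|\xi|^2+c|X|^3f$. Gronwall's inequality yields~\eqref{eq:Qbound}. Hence $\lambda_{\min}(Q)=2\tau(1+\Oo(\delta))$, and the remaining claims follow because $A(m)\leq(1+c\delta)I$.
\end{proof}

In particular, the equilibria near the target are exactly the collapsed ensembles. An equivalence between two such flows therefore restricts to a local homeomorphism $h$ of $\Delta=\R^d$. We say that it \emph{induces} $h$.

\begin{lemma} \label{th:limit}
For small $\delta$, the Gauss--Newton orbit of $U\in\N_\delta$ converges to the collapsed ensemble at the minimizer $\omega(U)$ of $\Phi$ on $(m+\V)\cap B$.
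\end{lemma}
\begin{proof}
We may assume $X\neq0$. The point $\omega=\omega(U)$ is interior to $B$, so $\nabla\Phi(\omega)\perp\V$. For $z=m(t)-\omega$, inequality~\eqref{eq:gap} gives
\[
\frac12\ddt|z|_Q^2=z^TA(m)z-z^T\big(\nabla\Phi(m)-\nabla\Phi(\omega)\big)\leq\big(\tfrac12-2\nu\big)\tau^{-1}|z|_Q^2 .
\]
Thus $|z|^2\leq\tau^{-1}|z|_Q^2=\Oo(\tau^{-4\nu})$. Finally $X\to0$ by Lemma~\ref{th:collapse}.
\end{proof}

\section{Normal Form of the Dynamics} \label{sec:normal}

Our aim in this section is to conjugate the EKI to its Gauss--Newton flow. Away from $\Delta$ this is easy, and the difficulty is continuity at $\Delta$. A thin ensemble may wait for an arbitrarily long time before it moves in its thin direction, and the conjugacy has to match these waiting times.

\subsection{Conjugacy of Flows of the Same Type}

\begin{proposition} \label{th:type}
Two flows of the same type $(\Phi,A)$ are conjugate by a map which induces the identity.
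\end{proposition}
\begin{proof}
Choose $\kappa$ and $\delta$ suitable for both flows $\varphi^1$ and $\varphi^2$. We first show that the two orbits starting from the same $U\in\N_\delta\setminus\Delta$ satisfy
\begin{equation} \label{eq:shadow}
|m_1(t)-m_2(t)|\leq c\,\tau^{-\nu},\qquad t\geq0 .
\end{equation}
They have the same affine hull and the same $\tau_0\geq1$. Put $Q=Q_1$ and
\[
z=m_1-m_2\in\V,\qquad w=\tau^{-\frac12}|z|_Q\geq|z|,\qquad q=\sup_{\xi\in\V\setminus\{0\}}\frac{|\xi^T(Q_1-Q_2)\xi|}{|\xi|_Q^2},
\]
and regard these as functions of $\tau$. By~\eqref{eq:Qbound}, $Q_i(\sigma)\leq cQ_j(\tau)$ for $\tau_0\leq\sigma\leq\tau$ and $i,j\in\{1,2\}$. We integrate~\eqref{eq:T2} for both flows, subtract, and use $|\xi|\leq\tau^{-1/2}|\xi|_{Q(\tau)}$. This gives
\begin{equation} \label{eq:q}
q(\tau)\leq\frac c\tau\int_{\tau_0}^\tau w(\sigma)\,\mathrm{d}\sigma+c\,\tau^{-\frac12}\log\tau .
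\end{equation}
Next, by~\eqref{eq:T1},
\[
\dot z=-C_1\big(\nabla\Phi(m_1)-\nabla\Phi(m_2)\big)+C_1(Q_1-Q_2)C_2\nabla\Phi(m_2)+f,\qquad |f|_Q\leq c\,\tau^{-1}.
\]
Here $|C_2\nabla\Phi(m_2)|_Q\leq c|X_2||\nabla\Phi(m_2)|\leq c\delta\tau^{-1/2}$. Using~\eqref{eq:T2} and~\eqref{eq:gap} we obtain
\[
\frac12\ddt|z|_Q^2\leq\big(\tfrac12-2\nu\big)\tau^{-1}|z|_Q^2+c\big(\delta q\,\tau^{-\frac12}+\tau^{-1}\big)|z|_Q .
\]
Therefore, for almost every $\tau$,
\begin{equation} \label{eq:w}
\tau\dot w\leq-2\nu w+c\delta q+c\,\tau^{-\frac12}.
\end{equation}
Let $M$ be the maximum of $\tau^\nu w$ on an interval $[\tau_0,\tau_1]$. There~\eqref{eq:q} gives $q\leq c(M+1)\tau^{-\nu}$, and~\eqref{eq:w} gives $\frac{\mathrm{d}}{\mathrm{d}\tau}(\tau^{2\nu}w)\leq c(\delta M+1)\tau^{\nu-1}$. Since $w(\tau_0)=0$, we find $M\leq c(\delta M+1)$. For small $\delta$ this bounds $M$ independently of $\tau_1$ and proves~\eqref{eq:shadow}.

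Now let $\Sigma=\{U\in\N_\delta\setminus\Delta:\Ll(U)=\delta^2\}$. Along the backward orbit of $U\in\N_\delta\setminus\Delta$, the function $\Ll$ grows at least at the rate $|X(0)|^4$ until $\Sigma$ is reached. The hitting time is continuous, because $\Ll$ is strictly monotone along non--collapsed orbits in a slightly larger neighborhood. Thus $(U,t)\mapsto\varphi^i_t(U)$ is a homeomorphism of $\Sigma\times[0,\infty)$ onto $\N_\delta\setminus\Delta$. Define
\begin{equation} \label{eq:section}
\Hh(\varphi_t^1(U))=\varphi_t^2(U)\quad\text{for }U\in\Sigma,\ t\geq0,\qquad \Hh=\mathrm{id}\quad\text{on }\Delta .
\end{equation}
This is a time--preserving bijection of $\N_\delta$ and a homeomorphism off $\Delta$. By~\eqref{eq:shadow} and $c^{-1}\leq\tau|X_i|^2\leq c$, both $\Hh$ and $\Hh^{-1}$ move a point $(m,X)$ by at most $c|X|^{2\nu}$. Hence both are continuous at $\Delta$ as well.
\end{proof}

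\subsection{Removal of the Curvature Term} \label{ssec:removal}

To cancel the term $2|\rho\zeta|^2$ in~\eqref{eq:QEKI} we change the inner product on $\R^J$. Along the EKI orbit of $U\in\N_\delta$, let $\Psi(t)\in\R^{J\times J}$ solve $\dot\Psi=N\Psi$, $\Psi(0)=I$, where $N=R^T\rho$. Since $N=\Oo(|X|^3)$ is integrable in time, $\Psi$ is uniformly bounded. Define
\[
Z(U)=2\int_0^\infty\Psi^T\rho^T\rho\,\Psi\,\mathrm{d}t .
\]
Then $Z$ is symmetric and positive semi--definite, $Z\one=0$, and $|Z|\leq c|X|^2$ by Lemma~\ref{th:collapse}. At time $t$ of the orbit, $Z$ equals $2\Psi(t)^{-T}\big(\int_t^\infty\Psi^T\rho^T\rho\Psi\big)\Psi(t)^{-1}$, so
\begin{equation} \label{eq:Zdot}
\dot Z=-N^TZ-ZN-2\rho^T\rho .
\end{equation}

\begin{lemma} \label{th:lipschitz}
For small $\delta$ the map $Z$ is Lipschitz continuous on $\N_\delta$.
\end{lemma}
\begin{proof}
Take two EKI orbits starting at $U_1,U_2\in\N_\delta$. Put $z=m_1-m_2$, $Y=X_1-X_2$ and $\sigma=t+\delta^{-2}$, so that $|X_i|^2\leq c/\sigma$. If $F$ is smooth and $F=\Oo(|X|^k)$, its values on the two orbits differ by at most
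\begin{equation} \label{eq:difference}
c\,\sigma^{-\frac{k-1}2}\big(|Y|+\sigma^{-\frac12}|z|\big).
\end{equation}
With $H_0=\nabla^2\Phi(0)$, write~\eqref{eq:mX} as
\begin{align*}
\dot X&=-XX^TX-C(A(m)-I)X+\Oo(|X|^4),\\
\dot m&=-CH_0m-C(\nabla\Phi(m)-H_0m)+\Oo(|X|^3).
\end{align*}
The map $X\mapsto XX^TX$ is the gradient of the convex function $\frac14\tr\big((XX^T)^2\big)$, so the first term of $\dot X$ does not increase $|Y|$. The term $-C_1H_0z$ of $\dot z$ does not increase $|z|_0=(z^TH_0z)^{1/2}$. We estimate all other terms by~\eqref{eq:difference}, $|m_i|\leq c\delta$ and $\sigma^{-1/2}\leq\delta$. Almost everywhere,
\[
\ddt|Y|\leq c\delta\sigma^{-1}|Y|+c\sigma^{-\frac32}|z|_0,\qquad
\ddt|z|_0\leq c\delta\sigma^{-1}|z|_0+c\delta\sigma^{-\frac12}|Y| .
\]
Hence $w=|Y|+(\delta\sigma)^{-1/2}|z|_0$ satisfies $\dot w\leq c\delta^{1/2}w/\sigma$. For small $\delta$ this gives $w\leq c\sigma^{1/4}|U_1-U_2|$. By~\eqref{eq:difference},
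\[
|N_1-N_2|\leq c\sigma^{-\frac34}|U_1-U_2|,\qquad |\rho_1^T\rho_1-\rho_2^T\rho_2|\leq c\sigma^{-\frac54}|U_1-U_2| .
\]
The first bound and Gronwall's inequality give $|\Psi_1-\Psi_2|\leq c\sigma^{1/4}|U_1-U_2|$. Since $|\rho_i|^2\leq c\sigma^{-2}$, we conclude that
\[
|Z(U_1)-Z(U_2)|\leq c\,|U_1-U_2|\int_0^\infty\big(\sigma^{-\frac74}+\sigma^{-\frac54}\big)\,\mathrm{d}t\leq c\,|U_1-U_2| .\qedhere
\]
\end{proof}

\begin{theorem} \label{th:normal}
Let $d\geq1$, $J\geq2$, and let the inverse problem be regular at $u^*$. Near the target, the EKI~\eqref{eq:EKI} is conjugate to the Gauss--Newton flow~\eqref{eq:GN} by a homeomorphism which fixes every collapsed ensemble.
\end{theorem}
\begin{proof}
Put $S=I+Z$ and $\Theta(m,X)=(m,XS^{-1/2})$. This is again an ensemble because $S\one=\one$. By Lemma~\ref{th:lipschitz}, $\Theta-\mathrm{id}$ has Lipschitz constant $\Oo(\varepsilon)$ on the ball of radius $\varepsilon$ around $U^*$. So $\Theta$ is a homeomorphism between neighborhoods of $U^*$. It fixes $\Delta$, preserves affine hulls, and changes $|X|$ by a bounded factor. By Proposition~\ref{th:type}, it suffices to show that the image of the EKI under $\Theta$ is of type $(\Phi,A)$.

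The new covariance is $\hat C=XS^{-1}X^T$. Let $\hat Q$ be its inverse on $\V$. We have
\[
\dot m+\hat C\nabla\Phi(m)=X\big((S^{-1}-I)X^T\nabla\Phi(m)-\chi\big),
\]
and~\eqref{eq:T1} follows from~\eqref{eq:norms}. For $\xi\in\V$ let $\zeta=S^{-1}X^T\hat Q\xi$. Then $X\zeta=\xi$ and $|\zeta|^2\leq\zeta^TS\zeta=|\xi|_{\hat Q}^2$. From~\eqref{eq:mX},
\[
\ddt\hat C=-XS^{-1}\big(SR^TR+R^TRS+\dot Z\big)S^{-1}X^T .
\]
Using~\eqref{eq:Zdot} and $R\zeta=Dr(m)\xi+\rho\zeta$, we get
\begin{align*}
\ddt|\xi|_{\hat Q}^2&=2|R\zeta|^2-2|\rho\zeta|^2+2\zeta^TZR^T(R\zeta-\rho\zeta)\\
&=2\xi^TA(m)\xi+4\langle Dr(m)\xi,\rho\zeta\rangle+2\zeta^TZR^TDr(m)\xi .
\end{align*}
The last two terms are bounded by $c|X|^2|\xi||\zeta|$, which proves~\eqref{eq:T2}.
\end{proof}

\begin{remark}
As noted in~\cite{AHV}, the moment equations of the EKI are not closed for a nonlinear model. By Theorem~\ref{th:normal}, near a regular minimizer they become the closed system~\eqref{eq:moments} after a continuous change of the ensemble.
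\end{remark}

\section{Classification of the Phase Portraits} \label{sec:classification}

By Theorem~\ref{th:normal} we may replace each EKI by its Gauss--Newton flow, without changing the induced map $h$. We do so in all proofs of this section. The objects of a second problem are marked by a tilde.

\subsection{One--Dimensional Controls}

\begin{proposition} \label{th:1d}
For $d=1$ and fixed $J\geq2$, the EKI flows of all regular problems are equivalent near their targets.
\end{proposition}
\begin{proof}
Divide~\eqref{eq:GN} by $|X|^2A(m)$. The non--collapsed orbits become those of the decoupled system $m'=-\nabla\Phi(m)/A(m)$, $X'=-X$. Its first equation has a hyperbolic sink at $u^*$, so a local homeomorphism $h$ conjugates it to $m'=-m$. Then $(m,X)\mapsto(h(m),X)$ is an equivalence with the flow of $r(u)=u$.
\end{proof}

\subsection{Multi--Dimensional Controls and Projective Maps}

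From now on $d\geq2$. A \emph{projective map} is a local diffeomorphism of the form $h(u)=(Mu+b)/\ell(u)$, where $\ell$ is a scalar affine function which is positive on the domain. It is affine if $\ell$ is constant. The classification is expressed by two identities, in which $\lambda$ is a smooth positive function:
\begin{align}
\nabla(\tilde\Phi\circ h)&=\lambda\,\nabla\Phi, \label{eq:I1}\\
Dh^T(\tilde A\circ h)\,Dh&=\lambda\Big(A-\frac{\nabla\Phi\,\nabla\ell^T+\nabla\ell\,\nabla\Phi^T}{2\ell}\Big). \label{eq:I2}
\end{align}
They describe a symmetry of the moment equations which is larger than affine invariance.

\begin{lemma} \label{th:covariance}
Let $h$ be projective, assume~\eqref{eq:I1} and~\eqref{eq:I2}, and put $T=\ell\,Dh$. Then $(m,C)\mapsto(h(m),T(m)CT(m)^T)$ maps $\lambda\ell^2$ times the vector field~\eqref{eq:moments} of $(\Phi,A)$ to the vector field~\eqref{eq:moments} of $(\tilde\Phi,\tilde A)$.
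\end{lemma}
\begin{proof}
Let $\theta=\nabla\ell/\ell$ and $g=\nabla\Phi$. Since $\ell h$ is affine, $D^2h(v,w)=-Dh\,\big((\theta^Tv)w+(\theta^Tw)v\big)$. Along a solution of~\eqref{eq:moments} this gives $\dot T=-T\dot m\,\theta^T=TCg\theta^T$. For $\tilde m=h(m)$ and $\tilde C=TCT^T$ we obtain
\[
\dot{\tilde m}=-\ell^{-1}TCg,\qquad \dot{\tilde C}=-TC\big(2A-g\theta^T-\theta g^T\big)CT^T .
\]
By~\eqref{eq:I1} and~\eqref{eq:I2}, $T^T\nabla\tilde\Phi=\lambda\ell g$ and $2T^T\tilde AT=\lambda\ell^2(2A-g\theta^T-\theta g^T)$. Hence $-\tilde C\nabla\tilde\Phi=\lambda\ell^2\dot{\tilde m}$ and $-2\tilde C\tilde A\tilde C=\lambda\ell^2\dot{\tilde C}$.
\end{proof}

In the opposite direction we use the local fundamental theorem of projective geometry, see e.g.~\cite{Sh}: if $d\geq2$, a homeomorphism from a convex open subset of $\R^d$ onto an open subset of $\R^d$ which maps collinear points to collinear points is a projective map.

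\begin{proposition} \label{th:projective}
Let $d\geq2$ and $J\geq2$. Near the target, an equivalence $\Hh$ between the Gauss--Newton flows of two regular pairs preserves the rank of ensembles. The induced map $h$ is projective and satisfies~\eqref{eq:I1} with a smooth $\lambda>0$.
\end{proposition}
\begin{proof}
Choose $\delta$ so small that $\Hh$ is defined on $\N_\delta$ and maps it into a set $\tilde\N_{\tilde\delta}$, with Lemmas~\ref{th:collapse} and~\ref{th:limit} valid on both sets. We work in the interior of $\N_\delta$ and in its image. Let $\Omega=\{u\in B:\Phi(u)-\Phi(u^*)<\delta^2\}$, which is open and convex. Since $\Hh$ preserves forward orbits and their limits, $\tilde\omega\circ\Hh=h\circ\omega$.

\emph{Step 1: ranks.} Let $S_k$ be the set of ensembles of rank at most $k$, and let $1\leq k\leq\min(d,J-1)$. We claim that $S_{k-1}$ is the closure of the set of discontinuity points of $\omega|_{S_k}$. At ensembles of rank exactly $k$, the affine hull varies continuously within $S_k$, and so does $\omega$. Now let $U=(m,X)\in S_{k-1}$ have an affine hull which misses $u^*$. Such ensembles are dense in $S_{k-1}$, because $k-1<d$. Since $k-1<J-1$, there is a unit vector $\zeta\perp\one$ with $X\zeta=0$. For $\varepsilon\neq0$ the ensemble $(m,X+\varepsilon(u^*-m)\zeta^T)$ lies in $S_k$ and has $u^*$ in its affine hull. Its limit is thus $u^*\neq\omega(U)$, which proves the claim. For $k=\min(d,J-1)$ the set $S_k$ is the whole neighborhood. By downward induction, $\Hh$ preserves every $S_k$.

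\emph{Step 2: descending segments.} Let $\Lambda$ be a line meeting $\Omega$, let $q$ minimize $\Phi$ on $\Lambda\cap\Omega$, and let $p\in\Lambda\cap\Omega$, $p\neq q$. Take an ensemble with affine hull $\Lambda$, mean $p$ and $|X|=\varepsilon$. Its orbit converges to $q$ and passes within distance $\varepsilon$ of every collapsed ensemble on $[p,q]$. By Step~1 the image orbit has a line $\Lambda_\varepsilon$ as affine hull. By Lemma~\ref{th:limit}, $\Lambda_\varepsilon$ contains $h(q)$ and is orthogonal to $\nabla\tilde\Phi(h(q))$. Let $\varepsilon\to0$ and use the uniform continuity of $\Hh$ on $\N_\delta$. It follows that $h([p,q])$ lies in a line through $h(q)$ orthogonal to $\nabla\tilde\Phi(h(q))$.

\emph{Step 3: lines.} Suppose $q\neq u^*$. We show that the two halves of $\Lambda\cap\Omega$ on either side of $q$ are mapped into the same line. For $d=2$ this follows from Step~2 and $\nabla\tilde\Phi(h(q))\neq0$. For $d\geq3$, take a plane $\Pi\supset\Lambda$ which is not tangent at $q$ to the level set of $\Phi$. Choose in $\Pi$ three distinct directions other than that of $\Lambda$. Near $q$, the function $\Phi$ is strictly monotone in these directions, so short segments parallel to them are mapped into lines. The segments in the third direction which join the lines through $q$ in the first two directions, suitably prolonged, cover a dense subset of a neighborhood of $q$ in $\Pi$. Hence $h$ maps this neighborhood into a plane, and onto an open subset of it by invariance of domain. Since $h$ is injective, two different choices of $\Pi$ give different image planes. Near $q$, the image of $\Lambda$ lies in their intersection, which is a line.

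Lines through $u^*$ are limits of lines missing $u^*$. Thus $h$ preserves collinearity on $\Omega$ and is projective.

\emph{Step 4: the misfit.} Let $F=\tilde\Phi\circ h$ and $q\neq u^*$. By Step~2, $\nabla F(q)$ is orthogonal to every vector orthogonal to $\nabla\Phi(q)$. So $\nabla F=\lambda\nabla\Phi$ on $\Omega\setminus\{u^*\}$ with a smooth $\lambda\neq0$. In particular $\partial_1F$ vanishes on the hypersurface $\{\partial_1\Phi=0\}$, on which $\nabla\partial_1\Phi\neq0$. By Hadamard's lemma, $\lambda=\partial_1F/\partial_1\Phi$ extends smoothly to $u^*$. Finally $\nabla^2F(u^*)=\lambda(u^*)\nabla^2\Phi(u^*)$ shows that $\lambda$ is positive.
\end{proof}

\subsection{Recovery of the Gauss--Newton Matrix}

Ensembles of rank one move on straight lines, whatever $A$ is. The matrix $A$ is recovered from the curved paths of ensembles of rank two. We call a solution of~\eqref{eq:moments} \emph{curved} if $C(0)$ has rank two and $\dot m(0)$, $\ddot m(0)$ are linearly independent. An \emph{initial arc} of a solution is a set $m([0,t_1])$ with $t_1>0$.

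\begin{lemma} \label{th:arcs}
In Proposition~\ref{th:projective} let $J\geq3$, and let $(m,C)$ be a curved solution for $(\Phi,A)$ with $m(0)\in\Omega$. Then $h$ maps an initial arc of it onto an initial arc of a rank--two solution for $(\tilde\Phi,\tilde A)$ starting at $h(m(0))$. If $\Hh$ is a conjugacy, the mean of the latter solution can be taken to be $h(m(t))$ for small $t\geq0$.
\end{lemma}
\begin{proof}
Fix $t_0>0$ such that, on $[-t_0,t_0]$, the solution exists, $m\in\Omega$ and $\ddt\Phi(m)<0$. Since $J\geq3$, for small $\varepsilon$ the rescaled solution~\eqref{eq:scaling} consists of the moments of an orbit segment in the interior of $\N_\delta$. Its image under $\Hh$ is an orbit segment of rank two, with moments $(\tilde m_\varepsilon,\tilde C_\varepsilon)$. Choose the time origin so that the points corresponding to $-t_0,0,t_0$ have times $-t_\varepsilon,0,t_\varepsilon'$. By uniform continuity, $\tilde m_\varepsilon$ converges uniformly to $h\circ m$ as $\varepsilon\to0$, up to increasing reparametrizations.

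Let $\gamma_\varepsilon$ be the smaller positive eigenvalue of $\tilde C_\varepsilon(-t_\varepsilon)$, with unit eigenvector $n$. The matrix $\tilde C_\varepsilon(t)$ is nonincreasing, and it is bounded by $c/(t+t_\varepsilon)$ by~\eqref{eq:Qbound}. Hence
\[
|n^T\dot{\tilde m}_\varepsilon|\leq(n^T\tilde C_\varepsilon n)^{\frac12}(\nabla\tilde\Phi^T\tilde C_\varepsilon\nabla\tilde\Phi)^{\frac12}\leq c\,\gamma_\varepsilon^{\frac12}(t+t_\varepsilon)^{-\frac12}.
\]
So on $[-t_\varepsilon,0]$ the planar curve $\tilde m_\varepsilon$ stays within distance $c(\gamma_\varepsilon t_\varepsilon)^{1/2}$ of a line. The arc $h(m([-t_0,0]))$ is not straight, because $h$ is projective. Therefore $\gamma_\varepsilon t_\varepsilon$ is bounded away from zero. By~\eqref{eq:Qbound}, both positive eigenvalues of $t_\varepsilon\tilde C_\varepsilon(0)$ lie in a fixed compact subset of $(0,\infty)$.

Along a subsequence, $t_\varepsilon\tilde C_\varepsilon(0)$ converges to a matrix $P$ of rank two. For small $s\geq0$ the solutions $(\tilde m_\varepsilon(t_\varepsilon s),t_\varepsilon\tilde C_\varepsilon(t_\varepsilon s))$ then converge to the solution with initial value $(h(m(0)),P)$. Their means have uniformly bounded speed and $h(m(t_0))\neq h(m(0))$, so $t_\varepsilon'/t_\varepsilon$ is bounded away from zero. Thus the limiting mean stays in $h(m([0,t_0]))$ for small $s$. The plane $h(m(0))+\ran P$ contains the curve $h\circ m$, along which $\tilde\Phi$ has negative derivative by~\eqref{eq:I1}. So $P\nabla\tilde\Phi\neq0$, the limiting mean is not constant, and the first claim follows.

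For a conjugacy $t_\varepsilon=t_\varepsilon'=t_0/\varepsilon$, and the limiting mean is $h(m(t_0s))$. The second claim follows from~\eqref{eq:scaling}.
\end{proof}

\begin{lemma} \label{th:planar}
On an open subset of $\R^2$ let $\Phi$ be smooth with $\nabla\Phi\neq0$ and $\nabla^2\Phi>0$, and let $A,\hat A$ be smooth and positive definite. Suppose that every curved solution $(m,C)$ for $(\Phi,A)$ shares an initial arc with a solution $(\hat m,\hat C)$ for $(\Phi,\hat A)$, where $\hat m(0)=m(0)$ and $\hat C(0)>0$. Then $\hat A=A$, and for any two such solutions $\hat C(0)$ is a multiple of $C(0)$.
\end{lemma}
\begin{proof}
Let $g=\nabla\Phi$ and $H=\nabla^2\Phi$, and let $e$ be $g$ rotated by a right angle. Put
\[
a=e^TAe>0,\qquad \alpha=e^THe>0,\qquad \beta=(2A+H)e .
\]
Take a solution with $C>0$ and parametrize it by $s=-\Phi(m)$, so that $\dot s=p:=g^TCg$. Primes denote derivatives in $s$. The velocity $v=m'=-Cg/p$ satisfies $g^Tv=-1$. The symmetric matrix $C/p-vv^T$ annihilates $g$, and $\det(v,e)=\pm1$. Hence
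\begin{equation} \label{eq:decomposition}
C=p\,(vv^T+n\,ee^T),\qquad \det C=p^2n,\qquad n>0 .
\end{equation}
Conversely, every $v$ with $g^Tv=-1$ and every $n>0$ arise in this way. From~\eqref{eq:moments} we compute
\[
\ddot m=-C(2A+H)\dot m,\qquad (\log p)'=-2v^T(A+H)v,\qquad (\log\det C)'=-2v^TAv-2na .
\]
With $b=\beta^Tv$ it follows that
\begin{equation} \label{eq:k}
v'=(v^THv)\,v+k\,e,\quad\text{where } k=-nb,\qquad (\log n)'=v^T(2A+4H)v-2na .
\end{equation}
The solution is curved exactly when $k\neq0$ initially. Moreover $b'=v^TD\beta\,v+(v^THv)b+k(2a+\alpha)$. So wherever $k\neq0$,
\begin{equation} \label{eq:third}
\frac{k'}k=v^T(2A+5H)v+\frac{v^TD\beta\,v}{\beta^Tv}+k\,\frac{4a+\alpha}{\beta^Tv}.
\end{equation}

By the first equation of~\eqref{eq:k}, the quantities $v$, $k$ and $k'$ depend only on the arc and on $\Phi$. Fix a point and a vector $v$ with $g^Tv=-1$ and $\beta^Tv\neq0$. Since $\beta^Te=2a+\alpha>0$, this excludes only one $v$ on the line $g^Tv=-1$. As $n$ varies, $k$ fills a half--line. By hypothesis, $\hat\beta^Tv\neq0$ and the right--hand side of~\eqref{eq:third} is the same for $A$ and $\hat A$ on this half--line. Comparing the coefficients of $k$ for all these $v$ gives
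\[
\frac{\beta}{4a+\alpha}=\frac{\hat\beta}{4\hat a+\alpha},\qquad\text{and hence}\qquad \frac{2a+\alpha}{4a+\alpha}=\frac{2\hat a+\alpha}{4\hat a+\alpha}.
\]
As $\alpha>0$, we get $\hat a=a$ and $\hat\beta=\beta$. This holds at every point, so $D\hat\beta=D\beta$. The remaining terms of~\eqref{eq:third} now give $v^T\hat Av=v^TAv$ on the line $g^Tv=-1$, and so $\hat A=A$. Finally $\hat n=-k/b=n$, and the last claim follows from~\eqref{eq:decomposition}.
\end{proof}

\subsection{The Classification Theorem}

\begin{theorem} \label{th:main}
Let $d\geq2$. Consider two smooth inverse problems on $\R^d$, regular at $u^*$ and $\tilde u^*$, possibly with different numbers of observations, and their EKI flows~\eqref{eq:EKI} with $J$ members. Let $h$ be a germ of a homeomorphism with $h(u^*)=\tilde u^*$.
\begin{enumerate}
\item[(i)] If $J\geq3$, then $h$ is induced by an equivalence if and only if it is projective and satisfies~\eqref{eq:I1} and~\eqref{eq:I2} near $u^*$ with a smooth $\lambda>0$.
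\item[(ii)] If $J\geq3$, then $h$ is induced by a conjugacy if and only if it is affine and there is a constant $\lambda>0$ such that, near $u^*$,
\[
\nabla(\tilde\Phi\circ h)=\lambda\nabla\Phi,\qquad Dh^T(\tilde A\circ h)\,Dh=\lambda A .
\]
\item[(iii)] If $J=2$, then $h$ is induced by an equivalence if and only if it is projective and satisfies~\eqref{eq:I1} near $u^*$ with a smooth $\lambda>0$.
\end{enumerate}
In each case, the two flows are equivalent, respectively conjugate, exactly when such an $h$ exists.
\end{theorem}
\begin{proof}
If $h$ is projective and satisfies~\eqref{eq:I1}, let $\hat A$ be the symmetric matrix field for which~\eqref{eq:I2} holds with $\hat A$ in place of $A$. It is smooth, and it is positive definite near $u^*$ because $\nabla\Phi(u^*)=0$.

\emph{Necessity.} Proposition~\ref{th:projective} shows that $h$ is projective and satisfies~\eqref{eq:I1}, which settles~(iii). Let $J\geq3$. We pull back the solutions of Lemma~\ref{th:arcs} by Lemma~\ref{th:covariance}, applied to $(\Phi,\hat A)$. Every curved solution for $(\Phi,A)$ near $u^*$ then shares an initial arc with a rank--two solution for $(\Phi,\hat A)$. The arc is not straight, so both solutions have the same plane as affine hull. On this plane,~\eqref{eq:moments} is the planar system for the restrictions of the misfit and of the quadratic forms $A$ and $\hat A$. By Lemma~\ref{th:planar}, the two forms agree on every plane, away from the minimizer of $\Phi$ on that plane. By continuity $\hat A=A$, which is~\eqref{eq:I2}.

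Suppose now that the equivalence is a conjugacy, and let $(m,C)$ be curved. The same pull--back gives a solution $(m(t),\hat C(t))$ of $\lambda\ell^2$ times the vector field~\eqref{eq:moments}, with the same mean $m(t)$. By Lemma~\ref{th:planar}, $\hat C(0)=\gamma C(0)$ for some $\gamma>0$. Uniqueness and~\eqref{eq:scaling} give
\[
m(t)=m\Big(\gamma\int_0^t(\lambda\ell^2)(m(s))\,\mathrm{d}s\Big)\qquad\text{for small }t\geq0 .
\]
So $\lambda\ell^2$ is constant on an initial arc. At any point other than $u^*$, the initial directions of curved solutions are dense in a half--space, by~\eqref{eq:decomposition} and~\eqref{eq:k}. Hence $\lambda\ell^2$ is constant. Taking the curl of~\eqref{eq:I1} shows that $\nabla\lambda$ is parallel to $\nabla\Phi$. Therefore the constant vector $\nabla\ell$ is parallel to $\nabla\Phi$ everywhere. Since $\nabla\Phi$ takes all directions near $u^*$ and $d\geq2$, both $\ell$ and $\lambda$ are constant.

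\emph{Sufficiency.} In case~(i), multiply the vector field~\eqref{eq:GN} by $\lambda\ell^2$, which preserves its oriented orbits. Then transport it by the diffeomorphism $(m,X)\mapsto(h(m),T(m)X)$. The resulting flow preserves affine hulls, since $h$ is projective. By Lemma~\ref{th:covariance} it is of type $(\tilde\Phi,\tilde A)$, and Proposition~\ref{th:type} completes the proof. In case~(ii), the map $(m,X)\mapsto(h(m),\lambda^{-1/2}Dh\,X)$ conjugates the Gauss--Newton flows directly.

In case~(iii), the argument for~(i) gives an equivalence between the Gauss--Newton flows of $(\Phi,\hat A)$ and $(\tilde\Phi,\tilde A)$ which induces $h$. It remains to compare $(\Phi,A)$ with $(\Phi,\hat A)$. For $J=2$ write $X=2^{-1/2}[x,-x]$ and $n=x/|x|$. After division by $|x|^2$, system~\eqref{eq:GN} becomes
\[
m'=-nn^T\nabla\Phi(m),\qquad n'=0,\qquad (\log|x|)'=-n^TA(m)n .
\]
Apply the construction~\eqref{eq:section} to this system and to the one with $\hat A$. The equations for $m$ and $n$ coincide, so the resulting map preserves the mean. Both decay rates of $\log|x|$ lie in a compact subset of $(0,\infty)$, and $|x|\leq1$ on $\Sigma$ for small $\delta$. So the spread of a point is bounded by a fixed positive power of the spread of its image, and conversely. The map is therefore a homeomorphism also at $\Delta$, and it is an equivalence inducing the identity.
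\end{proof}

\section{Consequences and Examples} \label{sec:examples}

\subsection{Structural Instability under Perturbations of the Model}

\begin{corollary} \label{th:unstable}
Let $d\geq2$, $J\geq2$, and let the problem be regular at $u^*=0$. Let $e_1,\dots,e_d$ be the standard basis. For integers $n,N\geq1$ and $a\in\R^n$ define
\[
\G_a(u)=\G\big(u+q_a(u_1)e_1\big),\qquad q_a(s)=\sum_{i=1}^na_is^{N+i},
\]
and keep $y$ and $\Gamma$ fixed. Then every equivalence class of EKI flows meets this family in a set of parameters of Hausdorff dimension at most $d^2+d$. In particular, the phase portrait is changed by some arbitrarily small smooth perturbations of $\G$ which vanish to any prescribed finite order at $u^*$.
\end{corollary}
\begin{proof}
Each $\G_a$ is regular at $0$. Denote its misfit by $\Phi_a$. If $F$ has a nondegenerate minimum at $0$, write $F(se_i)-F(0)=f_i(s)^2$ with $f_i$ smooth and $f_i'(0)>0$, and put $\varrho_F=f_2^{-1}\circ f_1$. This germ pairs the points of the first two axes which lie on the same level set, so it depends only on the level sets of $F$. By construction $\varrho_{\Phi_a}=\varrho_\Phi\circ(\mathrm{id}+q_a)$.

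Suppose that the flow of $\G_a$ is equivalent to that of a fixed regular problem with misfit $\tilde\Phi$. By~\eqref{eq:I1}, the functions $\Phi_a$ and $\tilde\Phi\circ h$ have the same level sets near $0$ for some projective $h$ with $h(0)=\tilde u^*$. Hence $\mathrm{id}+q_a=\varrho_\Phi^{-1}\circ\varrho_{\tilde\Phi\circ h}$. The Taylor coefficients of the right--hand side are smooth functions of $h$, and these maps $h$ form a manifold of dimension $d^2+d$. So $a$ lies in a smooth image of that manifold. For the last claim take $n>d^2+d$ and cut off the perturbation away from $0$.
\end{proof}

\subsection{Dependence on the Noise}

\begin{corollary} \label{th:spectrum}
For $d\geq2$ and $J\geq3$, the eigenvalues of $A(u^*)^{-1}\nabla^2\Phi(u^*)$ at a regular minimizer are invariants of equivalence.
\end{corollary}
\begin{proof}
Differentiate~\eqref{eq:I1} at $u^*$ and evaluate~\eqref{eq:I2} there. This gives $Dh^T\nabla^2\tilde\Phi\,Dh=\lambda\nabla^2\Phi$ and $Dh^T\tilde A\,Dh=\lambda A$. So $\tilde A^{-1}\nabla^2\tilde\Phi$ and $A^{-1}\nabla^2\Phi$ are similar at the minimizers.
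\end{proof}

As an example take $\G(u)=(u_1,u_2,\frac12u_1^2)$, $\Gamma=I$ and $y=(0,0,\eta)$ with $\eta<1$. The minimizer is $u^*=0$ for all these $\eta$, and the eigenvalues are $1-\eta$ and $1$. For $J\geq3$, no two of these values of the noise give equivalent phase portraits. In contrast, for fixed $d\geq2$ and $J\geq3$ all injective linear models have conjugate flows, whatever the data, by Theorem~\ref{th:main}(ii).

\subsection{Square Problems}

\begin{corollary} \label{th:square}
Let $d\geq2$, $J\geq3$ and $K=\tilde K=d$. The EKI flows of two regular problems are equivalent if and only if $\tilde r\circ h=\gamma\,O\,r$ near $u^*$ for some invertible affine $h$ with $h(u^*)=\tilde u^*$, some $\gamma>0$ and some orthogonal matrix $O$. In particular, such a problem has the local phase portrait of a regular linear problem only if $\G$ is affine near $u^*$.
\end{corollary}
\begin{proof}
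Sufficiency follows from Theorem~\ref{th:main}(ii). For necessity, note that $r$ and $\tilde r$ are local diffeomorphisms which vanish at the minimizers. Put $f=\tilde r\circ h\circ r^{-1}$ and $\phi=\log\ell\circ r^{-1}$. In the variable $x=r(u)$, identities~\eqref{eq:I1} and~\eqref{eq:I2} read
\[
Df^Tf=\lambda x,\qquad Df^TDf=\lambda\big(I-\tfrac12(x\nabla\phi^T+\nabla\phi\,x^T)\big).
\]
By the first one, $|f|$ and $\lambda$ depend only on $s=|x|$. So $f$ maps each small sphere around $0$ diffeomorphically onto a sphere around $0$. By the second one, it multiplies lengths on that sphere by $\gamma(s)=\lambda^{1/2}$. Hence $f(x)=\gamma(s)O(s)x$ with $O(s)$ orthogonal and smooth for $s>0$, and
\[
Df\,x=(\gamma+s\gamma')\,Ox+s\gamma\,O\,\Xi x,\qquad \Xi=O^TO'=-\Xi^T .
\]
Multiplying the first identity by $x^T$ gives $\gamma'=0$. The vector $\Xi x$ is tangent to the sphere, so $Df\,\Xi x=\gamma O\,\Xi x$. The second identity, evaluated on $x$ and $\Xi x$, gives $|\Xi x|^2=-\frac s2\nabla\phi^T\Xi x$. The right--hand side is a derivative along a rotation field and has mean zero on the sphere. Thus $\Xi=0$, and $f$ is the linear map $\gamma O$. The second identity now forces $\nabla\phi=0$, so $h$ is affine. The last claim follows because every regular linear problem is equivalent to $\tilde r(u)=u$.
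\end{proof}

\begin{remark}
With more observations the model is no longer determined. The residuals $r(u)=(u_1,u_2,k^{-1}\cos ku_1,k^{-1}\sin ku_1)$, $k>0$, all have $\nabla\Phi=u$ and $A=\operatorname{diag}(2,1)$. Their flows are therefore conjugate.
\end{remark}

\begin{remark}[Non--affine equivalences occur]
Every regular pair is locally realized by a forward model. To see this, add a constant so that $\Phi>0$ and put $\varrho=\sqrt{2\Phi}$. The metric $\varrho^{-2}(A-\nabla\varrho\,\nabla\varrho^T)$ is positive definite near $u^*$. By Nash's theorem~\cite{Na} it is induced by a smooth map into some $\R^N$. Composing with the isometric immersion $x\mapsto N^{-1/2}(\cos\sqrt Nx_i,\sin\sqrt Nx_i)_{i\leq N}$, it is induced by a map $\psi$ into a unit sphere. Then $r=\varrho\psi$ has misfit $\Phi$ and Gauss--Newton matrix $A$. Apply this to the pair defined by~\eqref{eq:I1} and~\eqref{eq:I2} from $\tilde r(u)=u$, $h(u)=u/(1+u_1)$ and $\lambda=1$. For $d\geq2$ and $J\geq3$ the resulting EKI is equivalent to that of a linear problem. It is not conjugate to one, because its misfit is not quadratic.
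\end{remark}

\section{Discussion and conclusions} \label{sec:conclusion}

Near a regular minimizer, the sensitivity to the model anticipated in~\cite{AHV} is present exactly when $d\geq2$. The zero eigenvalues alone do not explain it, since they also occur for $d=1$, where all regular problems have the same phase portrait. What matters is that almost collapsed ensembles trace a family of curves in the set of equilibria. For $d\geq2$ the straight ones determine the projective structure of the control space and the level sets of the misfit. For $J\geq3$ the curved ones then determine the Gauss--Newton matrix. For comparison, hyperbolic sinks of a given dimension are all locally conjugate~\cite{PdM}, so a stabilization which makes the target such a sink erases all these invariants.

The classification is local. It concerns finite deterministic ensembles and needs $D\G(u^*)$ to be injective. It does not cover unregularized underdetermined problems, where non--collapsed equilibria occur arbitrarily close to the target. The classification of these problems, of global phase portraits and of the mean--field equation is left open.

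\end{document}
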